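\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A corank criterion for constrained Hamilton--Jacobi equations and Mean Field Games with H\"ormander type dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite-horizon control problems in which the state follows a driftless H\"ormander system, or a Grushin system with exponent at least one, and remains in the closure of a bounded Lipschitz domain. No inward pointing condition of any order is assumed, so the boundary may contain unreachable points and the value function may be discontinuous there. Suppose that no nonconstant trajectory stays in the set where the vector fields have corank at least two. For the quadratic Hamiltonian, we prove that the constrained Hamilton--Jacobi equation then satisfies a comparison principle for semicontinuous functions, and has a unique solution, on every such domain. For analytic systems and for smooth systems of constant rank, the condition is also necessary. It always holds in dimension at most three, whereas in dimension four uniqueness can fail on a smooth domain. In corank at most one, comparison extends to nonconvex Hamiltonians growing at least linearly in the horizontal gradient. In a smooth planar domain every point is reachable or unreachable, so the value function is continuous; this is false in dimension three.

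Under the same corank condition, we show that the mild solutions of the constrained mean field game with continuous nonlocal couplings are exactly the solutions of a weak formulation of the PDE system.
\end{abstract}

\section{Introduction}

This paper concerns optimal control problems and deterministic mean field games (MFGs) with degenerate dynamics and state constraints. Let $\Omega\subset\R^n$, $n\ge2$, be a bounded open set with Lipschitz boundary and let $\Sigma=\overline\Omega$. Given vector fields $X=\{X_1,\dots,X_r\}$, an agent who is at $x$ at time $t$ moves in $\Sigma$ according to
\begin{equation}\label{dyn}
\dot y(s)=\sum_{i=1}^r\alpha_i(s)X_i(y(s))
\end{equation}
and pays
\begin{equation}\label{cost}
J_t(y,\alpha)=\int_t^T\Big[\frac{|\alpha(s)|^2}{2}+\ell(y(s),s)\Big]ds+g(y(T)).
\end{equation}
With $Xu=(X_1u,\dots,X_ru)$ and $H(x,q)=|q|^2/2$, the value function solves
\begin{equation}\label{HJ}
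\left\{\begin{array}{ll}
-\partial_tu+H(x,Xu)\le\ell&\text{in }\Omega\times[0,T),\\
-\partial_tu+H(x,Xu)\ge\ell&\text{in }\Sigma\times[0,T),\\
u(\cdot,T)=g.
\end{array}\right.
\end{equation}
We ask for which vector fields this problem determines the value function, whatever the domain. Any description of the constrained MFG by partial differential equations depends on the answer.

The classical theory of \eqref{HJ} is due to Soner \cite{So}; see also \cite{CDL}. Its comparison principle needs a subsolution that is continuous up to the boundary, and continuity of the value function comes from the \emph{inward pointing condition}. The results for semicontinuous solutions in \cite{IK,FV} also use pointing conditions. For \eqref{dyn} and a smooth boundary, these conditions forbid characteristic points, that is, points where all the $X_i$ are tangent to $\partial\Omega$. Motta \cite{Mo} and Colombo, Khalil and Rampazzo \cite{CKR} allow such points, provided that a bracket of length two is transversal to a smooth boundary, with further hypotheses in \cite{CKR}. See \cite{MM} for the related geometry of domains in groups of step two and three. In general \eqref{HJ} may have several solutions, and more information is needed to single out the value function \cite{Sor,BFZ}.

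Our starting point is the paper of Cutr\`i, Mannucci, Marchi and Tchou \cite{CMMT} on the Grushin fields $X_1=\partial_1$, $X_2=|x_1|^\nu\partial_2$. They obtain continuity of the value function in space, the closed graph property for optimal trajectories, and MFG equilibria when every point of $\Sigma$ is either \emph{reachable} from all nearby points at a small cost or \emph{unreachable} from any other point. The second alternative is incompatible with a pointing condition of any order. It suggests that the ability to enter $\Omega$ from the boundary is not what makes \eqref{HJ} well posed. We show that the relevant quantity is the corank of the system. Set
\[
D(x)=\operatorname{span}\{X_1(x),\dots,X_r(x)\},\qquad S=\{x\in\R^n:\dim D(x)\le n-2\},
\]
and consider the following condition, which does not involve $\Omega$.
\begin{itemize}
\item[(R)] Every solution of \eqref{dyn} contained in $S$ is constant.
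\end{itemize}
Our results hold for smooth H\"ormander systems of any step and for Grushin systems with $\nu\ge1$. The non-Lipschitz case $\nu<1$ is not treated.

\begin{enumerate}
\item Under (R), on every bounded Lipschitz domain, problem \eqref{HJ} with $H=|q|^2/2$ satisfies the comparison principle for bounded semicontinuous functions, and the value function is its only solution (Theorem~\ref{thm:quad}). Condition (R) holds for every system in dimension $n\le3$, in corank at most one, and for the Baouendi--Grushin fields in any dimension (Proposition~\ref{prp:R}).
\item In corank at most one, comparison holds for every continuous $H$ growing at least linearly in $q$, convex or not (Theorem~\ref{thm:nonconvex}). This covers the Grushin plane, the Heisenberg groups and the Martinet system.
\item For analytic systems and for smooth systems of constant rank, (R) is \emph{necessary and sufficient} for uniqueness on all bounded Lipschitz domains (Theorem~\ref{thm:iff}). In $\R^4$ uniqueness can fail on a smooth domain (Example~\ref{ex:4d}).
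\item In the plane, the alternative assumed in \cite{CMMT} holds on every smooth domain, and the value function is continuous up to the boundary (Theorem~\ref{thm:plane}). For the Grushin fields, a $C^k$ boundary with $k\ge\nu$ suffices, without the convexity and flatness hypotheses of \cite[Remark~5.2]{CMMT}. This regularity is sharp for integer $\nu$, and the result fails in $\R^3$ (Examples~\ref{ex:2d} and~\ref{ex:3d}).
\item Under (R), the constrained MFG system with quadratic Hamiltonian and continuous nonlocal couplings, in the weak form of Definition~\ref{def:mfg}, is equivalent to the Lagrangian game. It has a solution, which is unique under strict monotonicity (Theorem~\ref{thm:mfg}).
\end{enumerate}

The idea is to accompany a trajectory $y$ in $\Sigma$ by an interior one $y+\eps\xi$. As time passes, $\xi$ drifts and may stop pointing into $\Omega$. Near an unreachable point it can be expensive to change the \emph{size} of $\eps\xi$ even by a bounded factor, but only its \emph{direction} matters. The controls supply $\dim D$ directions and the freedom to rescale $\eps$ supplies one more. Hence in corank one the direction can always be corrected. For nonconvex Hamiltonians this leads to a version of Soner's doubling of variables in which the scale is itself a variable of the maximization. In corank two there remains an angle that cannot be corrected cheaply.

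The last mechanism was found by Augier, Korda and Rios-Zertuche \cite{AKR}, who built relaxation gaps for Goursat systems in dimension $n\ge4$ from a domain that spirals around a trajectory. Our counterexamples adapt their spiral. What is new in them is that a Lipschitz spiral works around every regular smooth trajectory contained in $S$. Theorem~\ref{thm:approx} shows that no such obstruction to interior approximation exists for $n\le3$.

Concerning MFGs \cite{LL}, relaxed equilibria and mild solutions under state constraints were introduced in \cite{CC}. For $\dot y=\alpha$ and smooth domains, mild solutions satisfy the PDE system in a pointwise sense, obtained from semiconcavity in \cite{CCC}. Here the value function need not even be continuous, and we use a weaker formulation, close in spirit to the one of \cite{Ca} for local couplings.

The rest of this section fixes the setting. Section~\ref{sec:approx} proves the approximation by interior trajectories, Section~\ref{sec:comp} the comparison principles, and Section~\ref{sec:iff} the necessity of (R). Section~\ref{sec:plane} treats the planar case, Section~\ref{sec:ex} contains the examples, and Section~\ref{sec:mfg} deals with MFGs.

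\subsection{Setting of the control problem}

The fields $X_i$ are locally Lipschitz on $\R^n$, and $\sigma$ is the $n\times r$ matrix with columns $X_i$. A \emph{trajectory} is a pair $(y,\alpha)$ on a compact interval with $\alpha\in L^2$ and $\dot y=\sigma(y)\alpha$. Its \emph{length} is $\int|\alpha|$, and $y$ is called a \emph{horizontal curve}. For $E\subset\R^n$, let $d_E(x,x')\in[0,\infty]$ be the infimum of the lengths of the trajectories joining $x$ to $x'$ in $E$. Throughout the paper $\ell\in C(\Sigma\times[0,T])$, $g\in C(\Sigma)$, and we assume:
\begin{itemize}
\item[(H1)] $d_{\R^n}(x_k,x)\to0$ whenever $x_k\to x$.
\item[(H2)] $\Omega$ is bounded and open, and near each boundary point it is, after a rotation, the strict epigraph of a Lipschitz function.
\end{itemize}
Assumption (H1) holds for H\"ormander systems by the Chow--Rashevskii theorem, and it is elementary for Grushin systems. Short trajectories stay close to their starting point, so
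\begin{equation}\label{chow}
d_\Omega(x_k,x)\to0\qquad\text{if }x_k\to x\in\Omega .
\end{equation}
Once $\Omega$ is fixed, we may modify the fields away from $\Sigma$ so that $\sigma$ is bounded and $L$-Lipschitz in the operator norm.

For $x\in\Sigma$, the \emph{interior cone} $\cC(x)$ is the set of $\xi\in\R^n$ for which there is $\eta>0$ such that
\begin{equation}\label{cone}
z+\eps\xi'\in\Omega\qquad\text{whenever }z\in\Sigma,\quad |z-x|<\eta,\quad |\xi'-\xi|<\eta,\quad 0<\eps<\eta .
\end{equation}
It is closed under sums and positive multiples, hence convex, and it equals $\R^n$ for $x\in\Omega$. The set $\{(x,\xi):\xi\in\cC(x)\}$ is open in $\Sigma\times\R^n$, and $\eta$ can be chosen uniformly on its compact subsets. For bounded open $\Omega$, (H2) holds if and only if all the cones $\cC(x)$ are nonempty \cite{Ro}. In particular (H2) is preserved by diffeomorphisms defined near $\Sigma$.

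A partition of unity gives $N\in C_c^\infty(\R^n;\R^n)$ and $\kappa,\eps_0>0$ such that
\begin{equation}\label{N}
\xi\in\cC(x)\ \text{ and }\ x+\eps\xi\in\Omega\qquad\text{whenever }x\in\Sigma,\quad|\xi-N(x)|\le\kappa,\quad0<\eps\le\eps_0 .
\end{equation}
We can also require $N$ to vanish at a prescribed point of $\Omega$. Define
\[
K=\{x\in\partial\Omega\cap S:\ D(x)\cap\cC(x)=\emptyset\}.
\]
On a given domain we only need the following consequence of (R).
\begin{itemize}
\item[(H3)] Every horizontal curve contained in $K$ is constant.
\end{itemize}
If $\partial\Omega$ is $C^1$, then $K$ consists of characteristic points. So (H3) also holds, for any system, when the characteristic set is totally disconnected.

For $E\in\{\Omega,\Sigma\}$ and $x\in E$, let $u^E(x,t)$ be the infimum of $J_t$ over the trajectories in $E$ with $y(t)=x$. The \emph{value function} is $u^\Sigma$. Comparison with the null control shows that $u^E$ is bounded and that nearly optimal controls are uniformly bounded in $L^2$.

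\begin{remark}\label{rmk:compact}
Trajectories with bounded starting points and controls bounded in $L^2$ have a subsequence converging to a trajectory, uniformly for the curves and weakly for the controls. The cost is lower semicontinuous (LSC) for this convergence. Hence optimal trajectories exist for $u^\Sigma$, and $u^\Sigma$ is LSC on $\Sigma\times[0,T]$.
\end{remark}

The next lemma is a variant of \cite[Theorem~4.1]{CMMT}.

\begin{lemma}\label{lem:mod}
There is a bounded modulus $\omega_0$ such that, for $E\in\{\Omega,\Sigma\}$ and $x,x'\in E$,
\[
|u^E(x,t)-u^E(x',t')|\le\omega_0\big(d_E(x,x')+|t-t'|\big).
\]
In particular, $u^\Omega$ and $u^\Sigma$ are continuous on $\Omega\times[0,T]$.
\end{lemma}

\begin{proof}
Let $(\bar y,\bar\alpha)$ be nearly optimal for $u^E(x',t')$, and extend it to $\R$ with null control. From $(x,t)$, go to $x'$ in $E$ with $|\alpha|\le1$, in a time $\delta$ close to $d_E(x,x')$. Then follow $s\mapsto\bar y(s-t-\delta+t')$, and restrict the resulting trajectory $(y,\alpha)$ to $[t,T]$. We have $\|\alpha\|_2^2\le\|\bar\alpha\|_2^2+\delta$. Since $\bar y$ is $\frac12$-H\"older with a uniform constant, $|y-\bar y|\le C\delta+C(\delta+|t-t'|)^{1/2}$. The estimate follows from the uniform continuity of $\ell$ and $g$ and by symmetry. The last assertion follows from \eqref{chow}.
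\end{proof}

\section{Interior approximation property}\label{sec:approx}

In this section we approximate trajectories in $\Sigma$ by trajectories in $\Omega$. The basic step says that, outside $K$, a small inward displacement can be turned to any other inward direction at a vanishing cost, if its size is left free.

\begin{lemma}\label{lem:turn}
Let $x\in\Sigma\setminus K$ and $\xi,\xi'\in\cC(x)$. Let $\Sigma\ni x_k\to x$, $\xi_k\to\xi$ and $0<\eps_k\to0$. Then there are $\lambda>0$ and $\xi_k'\to\xi'$ such that
\[
d_\Omega(x_k+\eps_k\xi_k,\ x_k+\lambda\eps_k\xi_k')\to0 .
\]
\end{lemma}

\begin{proof}
For $a\in\R^r$, denote by $\Phi^a_s$ the flow of $\sigma(\cdot)a$.

\smallskip\noindent Case 1: there is $a$ with $\sigma(x)a\in\cC(x)$. The vector $(\Phi^a_s(z)-z)/s$ is close to $\sigma(x)a$ when $z$ is close to $x$ and $s$ is small. By \eqref{cone}, there is $\delta_0>0$ such that $\Phi^a_s(z)\in\Omega$ for $z\in\Sigma$, $|z-x|<\delta_0$ and $0<s\le\delta_0$. Let $z_k,z_k'\in\Omega$ tend to $x$, and let $0<\delta\le\delta_0$. Both $\Phi^a_\delta(z_k)$ and $\Phi^a_\delta(z'_k)$ tend to $\Phi^a_\delta(x)\in\Omega$. By \eqref{chow},
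\[
\limsup_kd_\Omega(z_k,z_k')\le2\delta|a|.
\]
Since $\delta$ is arbitrary, the statement holds with $\lambda=1$ and $\xi_k'=\xi'$. The same argument gives, in this case,
\begin{equation}\label{reach1}
d_\Sigma(z,x)\to0\qquad\text{as }\Sigma\ni z\to x .
\end{equation}

\noindent Case 2: $D(x)\cap\cC(x)=\emptyset$. Since $x\notin K$, the space $D(x)$ is a hyperplane, and the convex set $\cC(x)$ lies on one side of it. Hence $\lambda\xi'-\xi=\sigma(x)a$ for some $\lambda>0$ and $a\in\R^r$. Set $z_k(s)=\Phi^a_{\eps_ks}(x_k+\eps_k\xi_k)$. Uniformly for $s\in[0,1]$,
\[
\frac{z_k(s)-x_k}{\eps_k}=\xi_k+\int_0^s\sigma(z_k(s'))a\,ds'\longrightarrow(1-s)\xi+s\lambda\xi'.
\]
The limit describes a compact subset of $\cC(x)$. By \eqref{cone}, $z_k$ lies in $\Omega$ for large $k$. Its length is $\eps_k|a|$, and we take $\xi_k'=(z_k(1)-x_k)/(\lambda\eps_k)$.
\end{proof}

\begin{theorem}\label{thm:approx}
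Assume {\rm(H1)--(H3)}. For every trajectory $(y,\alpha)$ in $\Sigma$ on $[t,T]$, there are trajectories $(y_k,\alpha_k)$ in $\Omega$ on $[t,T]$ such that
\[
y_k\to y\ \text{ uniformly},\qquad\limsup_k\|\alpha_k\|_2\le\|\alpha\|_2 .
\]
If $y(t)\in\Omega$, one can take $y_k(t)=y(t)$. In particular, $u^\Omega=u^\Sigma$ on $\Omega\times[0,T]$.
\end{theorem}

\begin{proof}
Take $N$ as in \eqref{N}, with $N(y(t))=0$ if $y(t)\in\Omega$. Fix $\delta>0$ such that
\begin{equation}\label{delta}
(\|N\|_\infty+\kappa)(e^{L\delta}-1)+\|DN\|_\infty\|\sigma\|_\infty\delta\le\kappa/2 .
\end{equation}

\noindent Step 1. We replace $\alpha$ by $0$ where $\dot y=0$. This does not change $y$ or increase $\|\alpha\|_2$. By (H3), the continuous function $A(s)=\int_t^s|\alpha|$ is now constant on every interval during which $y$ stays in $K$. Therefore, if $0\le a<b\le A(T)$, the interval $A^{-1}((a,b))$ contains a time $s$ with $y(s)\notin K$. So there is a partition $t=s_0<\dots<s_p=T$ with
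\[
y(s_j)\notin K\quad(0<j<p),\qquad A(s_{j+1})-A(s_j)\le\delta\quad(0\le j<p).
\]

\noindent Step 2. Fix $j<p$ and suppose that sequences $0<\eps_k\to0$ and $\xi_k\to N(y(s_j))$ are given. Let $z_k$ solve $\dot z=\sigma(z)\alpha$ on $[s_j,s_{j+1}]$ with $z_k(s_j)=y(s_j)+\eps_k\xi_k$. The function $\zeta_k=(z_k-y)/\eps_k$ satisfies $|\dot\zeta_k|\le L|\alpha||\zeta_k|$, hence $|\zeta_k-\xi_k|\le|\xi_k|(e^{L\delta}-1)$. By \eqref{delta}, for large $k$,
\[
|\zeta_k(s)-N(y(s))|\le\kappa\qquad\forall s\in[s_j,s_{j+1}].
\]
Thus $z_k$ lies in $\Omega$, and $z_k\to y$ uniformly on this interval.

Along a subsequence, $\zeta_k(s_{j+1})$ converges to an element of $\cC(y(s_{j+1}))$. If $j+1<p$, Lemma~\ref{lem:turn} joins $z_k(s_{j+1})$ to a point $y(s_{j+1})+\lambda\eps_k\xi_k'$, with $\xi_k'\to N(y(s_{j+1}))$, by an arc in $\Omega$ of vanishing length. We can then repeat the construction on the next interval, with $\lambda\eps_k$ and $\xi_k'$.

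\smallskip\noindent Step 3. Start from $\eps_k=1/k$ and $\xi_k=N(y(t))$. Concatenate the $p$ pieces and the $p-1$ connecting arcs, the latter run with $|\alpha|\le1$ in a total time $\delta_k\to0$. Let $(y_k,\alpha_k)$ be the restriction of the result to $[t,T]$. Then $\|\alpha_k\|_2^2\le\|\alpha\|_2^2+\delta_k$. Each piece is delayed by at most $\delta_k$, so $y_k\to y$ uniformly. It follows that $\limsup_kJ_t(y_k,\alpha_k)\le J_t(y,\alpha)$, which gives the last assertion.
\end{proof}

\begin{proposition}\label{prp:R}
Under {\rm(H1)}, condition {\rm(R)} holds in each of the following cases:
\begin{itemize}
\item[(i)] $\dim D(x)\ge n-1$ for every $x$;
\item[(ii)] $X$ consists of the fields $\partial_{x'_i}$ and $|x'|^\nu\partial_{x''_j}$ on $\R^{n'}\times\R^{n''}$, with $\nu\ge1$;
\item[(iii)] $n\le3$.
\end{itemize}
\end{proposition}

\begin{proof}
In case (i), $S$ is empty. In case (ii), $S\subset\{x'=0\}$, and a horizontal curve in this set has $\dot y''=0$.

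Consider (iii). No trajectory leaves a point where $\sigma=0$, so (H1) gives $\dim D\ge1$ everywhere. This settles $n=2$. Let $n=3$ and let $y$ be a nonconstant horizontal curve in $S$. Restricting it, we may assume that $X_1(y)\ne0$. Then $\dot y=c(s)X_1(y)$ with $c\in L^2$, so $y$ moves along an integral curve $\gamma$ of $X_1$. Hence an open arc of $\gamma$ lies in $S$. On this arc $\sigma(\gamma(\tau))a=(b(\tau)\cdot a)\dot\gamma(\tau)$ for all $a$, with $b$ locally Lipschitz. By uniqueness for \eqref{dyn}, every short trajectory from a point of the arc has the form $\gamma(\tau(s))$, where $\dot\tau=b(\tau)\cdot\alpha$. This contradicts (H1).
\end{proof}

\section{Comparison principles}\label{sec:comp}

In this section $H\in C(\Sigma\times\R^r)$ satisfies, for some $c_0,C_0>0$,
\begin{equation}\label{coer}
H(x,q)\ge c_0|q|-C_0 .
\end{equation}

\begin{definition}\label{def:visc}
A subsolution of \eqref{HJ} is a bounded upper semicontinuous function $w$ on $\Omega\times[0,T]$ such that $w(\cdot,T)\le g$ and, for every $C^1$ function $\varphi$,
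\[
-\partial_t\varphi+H(x,X\varphi)\le\ell
\]
at each local maximum of $w-\varphi$ relative to $\Omega\times[0,T)$.

A supersolution is a bounded LSC function $v$ on $\Sigma\times[0,T]$ such that $v(\cdot,T)\ge g$ and the opposite inequality holds at each local minimum of $v-\varphi$ relative to $\Sigma\times[0,T)$.

A solution is a supersolution whose restriction to $\Omega\times[0,T]$ is a subsolution. We say that comparison holds if $w\le v$ on $\Omega\times[0,T]$ for every subsolution $w$ and every supersolution $v$.
\end{definition}

Near $\partial\Omega$, a subsolution is only required to be bounded. We first record a form of the suboptimality principle.

\begin{lemma}\label{lem:subopt}
Let $w$ be a subsolution and $(y,\alpha)$ a trajectory in $\Omega$ on $[t_1,t_2]\subset[0,T]$. Then
\[
w(y(t_1),t_1)\le w(y(t_2),t_2)+\int_{t_1}^{t_2}\big[h(s)+\ell(y(s),s)\big]ds
\]
holds with $h=|\alpha|^2/2$ if $H=|q|^2/2$, and with $h=C_0$ if $|\alpha|\le c_0$.
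\end{lemma}

\begin{proof}
We approximate $\alpha$ in $L^2$, keeping $y(t_1)$ and, in the second case, the bound on $|\alpha|$. Since $w$ is upper semicontinuous, we may thus assume that $\alpha$ is continuous with compact support in $(t_1,t_2)$. Extend the trajectory to $[0,t_2]$ with null control. In both cases $H(z,q)\ge-\alpha(s)\cdot q-h(s)$. For $\eta,\eps>0$ and $\beta=2L\|\alpha\|_\infty$, set
\[
\varphi(z,s)=\frac{e^{-\beta s}|z-y(s)|^2+(t_1-s)_+^2}{\eps}-\int_{t_1}^s\big[h(s')+\ell(y(s'),s')+\eta\big]ds' .
\]
By the choice of $\beta$, we have $-\partial_s\varphi-\alpha\cdot X\varphi\ge h(s)+\ell(y(s),s)+\eta$.

Let $(z_\eps,s_\eps)$ maximize $w-\varphi$ on a compact tube $\{0\le s\le t_2,\ |z-y(s)|\le\rho\}\subset\Omega\times[0,T]$. Then $z_\eps-y(s_\eps)\to0$ as $\eps\to0$. If $s_\eps<t_2$, the subsolution inequality gives $\ell(y(s_\eps),s_\eps)+\eta\le\ell(z_\eps,s_\eps)$, which is false for small $\eps$. Hence $s_\eps=t_2$ and $w(y(t_1),t_1)\le(w-\varphi)(z_\eps,t_2)$. Let $\eps\to0$ and then $\eta\to0$.
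\end{proof}

\subsection{The quadratic Hamiltonian}

Let $H=|q|^2/2$. The next two statements are of a known type, see \cite{Vi} and \cite{Sor} respectively, and do not use (H3). We prove them in the form that we need.

\begin{lemma}\label{lem:smooth}
There are $\varphi_k\in C^1(\R^n\times[0,T])$, converging to $u^\Sigma$ pointwise and boundedly on $\Sigma\times[0,T]$, such that
\[
-\partial_t\varphi_k+\tfrac12|X\varphi_k|^2\le\ell\ \text{ on }\Sigma\times[0,T],\qquad\varphi_k(\cdot,T)\le g\ \text{ on }\Sigma .
\]
\end{lemma}

\begin{proof}
Extend $\ell$ and $g$ to continuous functions with compact support, and approximate them uniformly by bounded Lipschitz functions $\ell_k$ and $g_k$. Let $u_k$ be the value function on $\R^n\times[-1,T]$ of the unconstrained problem with costs
\[
\tilde\ell_k=\ell_k+k\min\{\operatorname{dist}(\cdot,\Sigma),1\}\qquad\text{and}\qquad g_k .
\]
By Gronwall's lemma, $u_k$ is Lipschitz in $x$. By dynamic programming it is then Lipschitz in $t$, and $-\partial_tu_k+\frac12|Xu_k|^2\le\tilde\ell_k$ almost everywhere.

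On $\Sigma\times[0,T]$ the $u_k$ are uniformly bounded and $\limsup_ku_k\le u^\Sigma$. Optimal trajectories for $u_k$ from a point of this set have controls bounded in $L^2$, and the penalization forces their limits to lie in $\Sigma$. By Remark~\ref{rmk:compact}, $u_k\to u^\Sigma$ on $\Sigma\times[0,T]$.

Mollify $u_k$ in $(x,t)$, using only earlier times. Since $Du_k$ is bounded and $\sigma$ is Lipschitz, $X$ commutes with the mollification up to an error that vanishes with its radius. By Jensen's inequality, for small enough radii, the mollified functions satisfy both required inequalities up to errors $\eta_k\to0$ and are $\eta_k$-close to $u_k$. Subtract $\eta_k(1+T-t)$.
\end{proof}

\begin{proposition}\label{prp:extremal}
The function $u^\Sigma$ and the LSC envelope of $u^\Omega$ on $\Sigma\times[0,T]$ are solutions of \eqref{HJ}. Every subsolution satisfies $w\le u^\Omega$, and every supersolution satisfies $v\ge u^\Sigma$.
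\end{proposition}

\begin{proof}
Let $E\in\{\Omega,\Sigma\}$ and let $u$ be the LSC envelope of $u^E$. By Remark~\ref{rmk:compact} and Lemma~\ref{lem:mod}, $u=u^E$ on $E\times[0,T]$, $u$ is continuous on $\Omega\times[0,T]$, and $u(\cdot,T)=g$. Dynamic programming with constant controls shows that $u$ is a subsolution.

Let $u-\varphi$ have a local minimum at $(x,t)\in\Sigma\times[0,T)$. Take $(x_k,t_k)\to(x,t)$ with $u^E(x_k,t_k)\to u(x,t)$, and $1/k$-optimal trajectories from these points. A limit $(y,\alpha)$ of them lies in $\Sigma$ and satisfies
\[
u(x,t)\ge\int_t^{t+\delta}\big[\tfrac12|\alpha|^2+\ell(y,s)\big]ds+u(y(t+\delta),t+\delta).
\]
For small $\delta$ the same holds with $\varphi$ in place of $u$. Hence $\int_t^{t+\delta}[\partial_t\varphi-\frac12|X\varphi|^2+\ell](y(s),s)\,ds\le0$. Dividing by $\delta$ and letting $\delta\to0$, we see that $u$ is a supersolution.

The inequality $w\le u^\Omega$ follows from Lemma~\ref{lem:subopt}. Let $v$ be a supersolution, $\eta>0$, and $\varphi_k$ as in Lemma~\ref{lem:smooth}. The minimum of $v-\varphi_k+\eta(T-t)$ on $\Sigma\times[0,T]$ cannot be attained at $t<T$, so it is nonnegative. Let $\eta\to0$ and $k\to\infty$.
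\end{proof}

\begin{theorem}\label{thm:quad}
Assume {\rm(H1)--(H3)} and $H=|q|^2/2$. Then comparison holds, and $u^\Sigma$ is the unique solution of \eqref{HJ} on $\Sigma\times[0,T]$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prp:extremal} and Theorem~\ref{thm:approx}, $w\le u^\Omega=u^\Sigma\le v$ on $\Omega\times[0,T]$. So a solution $v$ equals $u^\Sigma$ there, and $v\ge u^\Sigma$ everywhere. For $x\in\partial\Omega$, apply Theorem~\ref{thm:approx} to an optimal trajectory from $(x,t)$. Since $v$ is LSC,
\[
v(x,t)\le\liminf_ku^\Sigma(y_k(t),t)\le\liminf_kJ_t(y_k,\alpha_k)\le u^\Sigma(x,t).\qedhere
\]
\end{proof}

\subsection{Nonconvex Hamiltonians}

In Soner's argument, continuity of the subsolution up to the boundary serves to show that the penalization vanishes. Here this follows from Lemma~\ref{lem:turn}. The scale of the penalization is left so weakly constrained that multiplying it by $\lambda$ costs nothing in the limit.

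\begin{theorem}\label{thm:nonconvex}
Assume {\rm(H1)}, {\rm(H2)} and $K=\emptyset$; the last condition holds if $\dim D\ge n-1$ on $\partial\Omega$. Then comparison holds for every continuous $H$ satisfying \eqref{coer}.
\end{theorem}

\begin{proof}
Suppose that $\theta:=w(x_0,t_0)-v(x_0,t_0)>0$ for some $x_0\in\Omega$. Take $N$ as in \eqref{N} with $N(x_0)=0$. Set $\eta=\theta/(2T)$ and $C_1=C_0+\|\ell\|_\infty$, and fix $M>\sup w-\inf v$. For $\beta>0$ and large $k$, consider
\begin{align*}
\Psi_k(y,\xi,\rho,t,s)={}&w(y+\rho\xi,t)-v(y,s)-\frac M{\kappa^2}|\xi-N(y)|^2\\
&-M\Big(2+\frac{\log\rho}k\Big)^2-\frac{|t-s|^2}{2\beta}-\eta(T-t)
\end{align*}
for $y\in\Sigma$, $|\xi-N(y)|\le\kappa$, $0<\rho\le\eps_0$ and $t,s\in[0,T]$. It is well defined by \eqref{N}.

We have $\Psi_k(x_0,0,e^{-2k},t_0,t_0)\ge\theta/2$. On the set $\{\Psi_k\ge0\}$,
\begin{equation}\label{loc}
|\xi-N(y)|<\kappa,\qquad e^{-3k}<\rho<e^{-k},\qquad|t-s|^2\le2M\beta .
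\end{equation}
So this set is compact and $\Psi_k$ has a maximum point $(y_k,\xi_k,\rho_k,t_k,s_k)$. Put $x_k=y_k+\rho_k\xi_k\in\Omega$. For fixed $\beta$, along a subsequence, $(y_k,\xi_k,t_k,s_k)\to(\bar y,\bar\xi,\bar t,\bar s)$, and $\bar\xi\in\cC(\bar y)$.

\smallskip\noindent Step 1: $\bar t,\bar s<T$ if $\beta$ is small. Lemma~\ref{lem:subopt} with $\alpha=0$ gives $w(x,t)\le g(x)+C_1(T-t)$. Hence
\[
\theta/2\le g(\bar y)-v(\bar y,\bar s)+C_1(T-\bar t).
\]
Since $v$ is LSC on a compact set, $\limsup_{s\to T}\sup_\Sigma(g-v(\cdot,s))\le0$. So $\bar t$ and $\bar s$ cannot both be close to $T$, and the claim follows from \eqref{loc}.

\smallskip\noindent Step 2: $\xi_k-N(y_k)\to0$. By Lemma~\ref{lem:turn}, there are $\lambda>0$, $\xi_k'\to N(\bar y)$ and $\delta_k\to0$ such that $x_k$ is joined in $\Omega$ to $y_k+\lambda\rho_k\xi_k'$, in time $\delta_k$ and with $|\alpha|\le c_0$. By Lemma~\ref{lem:subopt},
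\[
w(y_k+\lambda\rho_k\xi_k',\,t_k+\delta_k)\ge w(x_k,t_k)-C_1\delta_k .
\]
For large $k$, the point $(y_k,\xi_k',\lambda\rho_k,t_k+\delta_k,s_k)$ is in the domain of $\Psi_k$. By \eqref{loc}, replacing $\rho_k$ by $\lambda\rho_k$ changes the logarithmic term by $O(1/k)$. Therefore
\[
0\ge\Psi_k(y_k,\xi_k',\lambda\rho_k,t_k+\delta_k,s_k)-\max\Psi_k\ge\frac M{\kappa^2}|\xi_k-N(y_k)|^2-o(1).
\]

\noindent Step 3. Freeze $\rho=\rho_k$ and write $\xi=(x-y)/\rho_k$. By \eqref{loc}, all pairs $(x,y)\in\Omega\times\Sigma$ close to $(x_k,y_k)$ are admissible. Set
\[
p_k=\frac{2M}{\kappa^2}\,\frac{\xi_k-N(y_k)}{\rho_k},\qquad q_k=\sigma(x_k)^Tp_k,\qquad q_k'=\sigma(y_k)^T\big(p_k+\rho_kDN(y_k)^Tp_k\big).
\]
The viscosity inequalities read
\[
\eta-\frac{t_k-s_k}\beta+H(x_k,q_k)\le\ell(x_k,t_k),\qquad-\frac{t_k-s_k}\beta+H(y_k,q_k')\ge\ell(y_k,s_k).
\]
The first one and \eqref{coer} show that $q_k$ is bounded. Since $|x_k-y_k|\le C\rho_k$, Step 2 gives $|q_k-q_k'|\le C\rho_k|p_k|\to0$. Subtracting and letting $k\to\infty$, we get $\eta\le\ell(\bar y,\bar t)-\ell(\bar y,\bar s)$. By \eqref{loc}, this is false for small $\beta$.
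\end{proof}

\section{A necessary and sufficient condition for uniqueness}\label{sec:iff}

We can now state the main result.

\begin{theorem}\label{thm:iff}
Let $X$ be a smooth H\"ormander system on $\R^n$ which is real analytic or has constant rank. For $H=|q|^2/2$, the following are equivalent:
\begin{itemize}
\item[(i)] condition {\rm(R)} holds;
\item[(ii)] comparison holds for every bounded Lipschitz domain and all continuous $\ell,g$;
\item[(iii)] problem \eqref{HJ} has a unique solution for every such domain and all continuous $\ell,g$.
\end{itemize}
If the rank is constant, they are also equivalent to $\dim D\ge n-1$, and to the validity of {\rm(ii)} for all continuous $H$ satisfying \eqref{coer}.
\end{theorem}

We first need a smooth trajectory in $S$. The last part of the following proof uses analyticity as in Nagano's theorem \cite{Na}.

\begin{lemma}\label{lem:arc}
Under the assumptions of Theorem~\ref{thm:iff}, if {\rm(R)} fails, then $S$ contains a nonconstant integral curve of a field $Y=\sigma a$ with $a$ smooth.
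\end{lemma}

\begin{proof}
If the rank is constant, then $S=\R^n$ and the claim is clear. Let $X$ be analytic and let $y$ be a nonconstant horizontal curve in $S$. Parametrize it by Euclidean arclength, so that $\dot y\in D(y)\setminus\{0\}$ almost everywhere. For an open interval $J$ of parameters, let $I_J$ be the set of analytic functions on $\R^n$ vanishing on $y(J)$. For $s\in J$, set
\[
V(J,s)=\{Xf(y(s)):f\in I_J\}\subset\R^r .
\]
Choose $(J,s)$ so that $q=\dim V(J,s)$ is maximal, and $f_1,\dots,f_q\in I_J$ giving a basis. Shrinking $J$ only enlarges $I_J$. So we may assume that the $Xf_i(y(s))$ are independent for all $s\in J$. By maximality, they form a basis of $V(J,s)$ for all $s\in J$.

Let $B$ be the $q\times r$ matrix with rows $Xf_i$. Pick $s_0\in J$ and $e\in\R^r$ with $\dot y(s_0)=\sigma(x_0)e\ne0$, where $x_0=y(s_0)$. Differentiating $f_i(y(s))=0$ gives $B(x_0)e=0$. Set
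\[
a=\det(BB^T)\,e-B^T\operatorname{adj}(BB^T)Be\qquad(a=e\ \text{ if }q=0).
\]
Then $a$ is analytic, $Ba=0$ everywhere, and $Y=\sigma a$ does not vanish at $x_0$. For $f\in I_J$, the function $Yf=a\cdot Xf$ vanishes on $y(J)$, so it belongs to $I_J$. Hence $Y^jf(x_0)=0$ for all $j\ge0$, and $f$ vanishes on the integral curve of $Y$ through $x_0$. This applies to all minors of $\sigma$ of order $n-1$, so the curve lies in $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
By Theorems~\ref{thm:quad} and~\ref{thm:nonconvex} and Proposition~\ref{prp:extremal}, it is enough to prove the following. If (R) fails, there are a bounded Lipschitz domain and costs such that $u^\Sigma<u^\Omega$ at an interior point.

\smallskip\noindent Step 1: coordinates. Let $\gamma$ be the curve of Lemma~\ref{lem:arc}, restricted to an arc on which $\dim D$ is constant. Along this arc, $D$ is a smooth bundle of rank at most $n-2$ containing $\dot\gamma$; in particular $n\ge3$. Choose a smooth frame $\dot\gamma,e_1,\dots,e_{n-1}$ along it with $D\subset\operatorname{span}\{\dot\gamma,e_1,\dots,e_{n-3}\}$. For small $l,\rho>0$, the map
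\[
(\tau,\xi,\zeta)\mapsto\gamma(\tau)+\sum_{j=1}^{n-3}\xi_je_j(\tau)+\operatorname{Re}\zeta\,e_{n-2}(\tau)+\operatorname{Im}\zeta\,e_{n-1}(\tau)
\]
gives coordinates on a neighborhood of $\{|\tau|\le2l,\ |\xi|\le\rho,\ |\zeta|\le3\rho\}\subset\R\times\R^{n-3}\times\mathbb C$. The functions $X_j\zeta$ vanish on $\gamma$. So every trajectory in this box satisfies
\begin{equation}\label{zeta}
|\dot\zeta|\le C(|\xi|+|\zeta|)|\alpha| .
\end{equation}

\noindent Step 2: the domain. Let $\chi$ be smooth, with $0<\chi<\rho$ for $\tau<0$ and $\chi=0$ for $\tau\ge0$. For $\omega>0$, set
\[
Q=\{(\xi,\zeta):|\xi|+|\operatorname{Im}\zeta|<\operatorname{Re}\zeta<\rho\},\qquad
\Omega=\big\{|\tau|<2l,\ (\xi,e^{-i\omega\tau}\zeta+\chi(\tau))\in Q\big\}.
\]
The set $\Omega$ lies in the box. It is the image of the convex set $(-2l,2l)\times Q$ under a diffeomorphism defined near its closure, so it is a Lipschitz domain. Moreover $\gamma([-l,l])\subset\Sigma$ and $x_0:=\gamma(-l)\in\Omega$.

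On $\Omega\cap\{\tau\ge0\}$ we have $|\xi|<|\zeta|$, and $\zeta$ has a smooth argument $\vartheta=\omega\tau+\arg(e^{-i\omega\tau}\zeta)$. By \eqref{zeta}, trajectories in $\Omega\cap\{0\le\tau\le l\}$ satisfy
\begin{equation}\label{angle}
|\vartheta-\omega\tau|\le\pi/2,\qquad|\dot\vartheta|\le|\dot\zeta|/|\zeta|\le C_2|\alpha|,
\end{equation}
with $C_2$ independent of $\omega$.

\smallskip\noindent Step 3: the gap. Take $\ell=0$ and $g=-A\min\{\tau_+,l\}$. Following $\gamma$ from $\gamma(-l)$ to $\gamma(l)$ in time $T$ requires a control independent of $\omega$. So we can fix $A>0$ such that $u^\Sigma(x_0,0)\le-1$ for every $\omega$.

Consider a trajectory in $\Omega$ from $(x_0,0)$, with length $\Lambda$ and terminal cost $-A\tau_1$. If $\tau_1>0$, it crosses the region $\{0\le\tau\le\tau_1\}$, and \eqref{angle} gives $\omega\tau_1\le\pi+C_2\Lambda$. This also holds if $\tau_1=0$. Hence its cost is at least
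\[
\frac{\Lambda^2}{2T}-\frac{A(\pi+C_2\Lambda)}\omega\ge-\frac{A\pi}\omega-\frac{TA^2C_2^2}{2\omega^2}.
\]
For large $\omega$ we obtain $u^\Omega(x_0,0)\ge-1/2>u^\Sigma(x_0,0)$.
\end{proof}

\section{The value function in the plane}\label{sec:plane}

We now turn to continuity up to the boundary. After a reparametrization of the trajectories, the following notions are those of \cite[Definitions~2.3 and~2.4]{CMMT}.

\begin{definition}
A point $x\in\Sigma$ is reachable if $d_\Sigma(z,x)\to0$ as $\Sigma\ni z\to x$. It is unreachable if every horizontal curve in $\Sigma$ through $x$ is constant.
\end{definition}

\begin{theorem}\label{thm:plane}
Let $n=2$ and let $\partial\Omega$ be of class $C^k$, where $k\ge1$ is an integer. Assume one of the following:
\begin{itemize}
\item[(i)] $X$ is a smooth H\"ormander system whose brackets of length at most $k+1$ span $\R^2$ at each point of $\partial\Omega$;
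\item[(ii)] $X_1=\partial_1$ and $X_2=|x_1|^\nu\partial_2$, with $1\le\nu\le k$.
\end{itemize}
Then every point of $\Sigma$ is reachable or unreachable. Moreover $u^\Sigma\in C(\Sigma\times[0,T])$, and the closed graph property holds: uniform limits of optimal curves are optimal.
\end{theorem}

\begin{proof}
If $D(x)\cap\cC(x)\ne\emptyset$, then $x$ is reachable by \eqref{reach1}. Otherwise $x\in\partial\Omega$ and $D(x)$ is the tangent line. We consider such a point and work in a small neighborhood of it.

\smallskip\noindent Step 1: normal form. After relabeling the fields, choose coordinates in which
\[
x=0,\qquad X_1=\partial_1,\qquad\Sigma=\{x_2\ge f(x_1)\},\qquad f\in C^k,\quad f(0)=f'(0)=0 .
\]
In case (ii), this only requires a translation and possibly a reflection of $x_2$. We claim that there is $c>0$ with the following property.
\begin{itemize}
\item[(P)] A segment of Euclidean length $h$, parallel to the $x_2$-axis and contained in $\{x_1\ne0,\ |x_2|\le c|x_1|^k\}$, is described by a trajectory of length at most $h/(c|x_1|^k)$.
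\end{itemize}
This is clear in case (ii). In case (i), write $X_j=a_j\partial_1+b_j\partial_2$, and let $I_p$ be the ideal of smooth germs generated by $x_1^p$ and $x_2$. If two fields have second components in $I_p$, their bracket has second component in $I_{p-1}$. So if all the $b_j$ were in $I_{k+1}$, the brackets of length at most $k+1$ would not span $\R^2$ at $0$. Hence some $b_j(\cdot,0)$ vanishes at $0$ to order at most $k$. Since $b_j$ is Lipschitz and $b_j\partial_2=X_j-a_jX_1$, property (P) follows.

\smallskip\noindent Step 2: projection on the axis. Let $\bar f(x_1)\ge0$ be the maximum of $f$ between $0$ and $x_1$. Set $P(z)=\max\{z_2,\bar f(z_1)\}$. This function is continuous and nonnegative, and $P(0)=0$. We claim that
\begin{equation}\label{proj}
d_\Sigma\big(z,(0,P(z))\big)\to0\qquad\text{as }\Sigma\ni z\to0 .
\end{equation}
The segment from $(z_1,P(z))$ to $(0,P(z))$ lies in $\Sigma$ and has length $|z_1|$. So we only need to consider points with $f(z_1)\le z_2<\bar f(z_1)$. They satisfy $z_1\ne0$, say $z_1>0$.

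If $f^{(j)}(0)=0$ for all $j\le k$, then $|z_2|+\bar f(z_1)=o(z_1^k)$. By (P), $z$ is joined to $(z_1,P(z))$ in $\Sigma$ with length $o(1)$.

Otherwise $f$ is strictly monotone on some interval $[0,\delta_0]$. Since $f(z_1)<\bar f(z_1)$, it is decreasing, and $P(z)=0$. For $z_1<\delta<\delta_0$, the segments from $z$ to $(\delta,z_2)$ and from $0$ to $(\delta,0)$ lie in $\Sigma$, and $(\delta,0)\in\Omega$. By \eqref{chow}, the upper limit of $d_\Sigma(z,0)$ along these points is at most $2\delta$. This proves \eqref{proj}.

\smallskip\noindent Step 3: the alternative. Suppose that $0$ is not unreachable. Then there is a horizontal curve $y$ in $\Sigma$ with $y(0)=0$ and $y(s)\ne0$ for $s>0$. By \eqref{proj}, it suffices to show that $d_\Sigma((0,h),0)\to0$ as $h\to0^+$.

Assume first that $P(y(s))>0$ for arbitrarily small $s$. For small $h>0$ there is a first time $s_h$ with $P(y(s_h))=h$, and $s_h\to0$ as $h\to0$. Since $d_\Sigma(y(s_h),0)\to0$, we conclude by \eqref{proj}.

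Otherwise $P(y(s))=0$ for some small $s>0$. Then $y_1(s)\ne0$, and $f\le0$ between $0$ and $y_1(s)$. Fix $\delta\ne0$ in this interval. The polygonal line through $(0,h)$, $(\delta,h)$, $(\delta,0)$ and $0$ lies in $\Sigma$. For small $h$, its length is at most $2|\delta|+h/(c|\delta|^k)$ by (P). Let $h\to0$ and then $\delta\to0$.

\smallskip\noindent Step 4: continuity. At reachable points, $u^\Sigma$ is continuous by Lemma~\ref{lem:mod}. At an unreachable point, it equals the cost of the null control, which is a continuous upper bound for $u^\Sigma$ on $\Sigma\times[0,T]$. Since $u^\Sigma$ is LSC, it is continuous there too. The closed graph property follows from continuity and Remark~\ref{rmk:compact}.
\end{proof}

\begin{remark}
For $\nu\ge1$, the geometric hypothesis of the existence theorem \cite[Theorem~6.1]{CMMT} therefore holds on every bounded domain of class $C^{\lceil\nu\rceil}$.
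\end{remark}

\section{Examples and counterexamples}\label{sec:ex}

The first example shows that the comparison principles cover boundaries along which an agent can move without ever being able to enter $\Omega$.

\begin{example}
Take the Martinet fields $X_1=\partial_1$, $X_2=\partial_2+x_1^2\partial_3$, and let $\Sigma=\{x_3\ge x_1^2\}$ near $0$. There $|\dot y_3|\le y_3|\alpha|$. By Gronwall's lemma, a trajectory from the $x_2$-axis stays on it as long as it remains near $0$. The corank is one, so Theorems~\ref{thm:quad} and~\ref{thm:nonconvex} apply.
\end{example}

In the next two examples the unique solution of \eqref{HJ} is discontinuous. So no solution continuous up to the boundary exists, and Theorem~\ref{thm:plane} is sharp in regularity and in dimension.

\begin{example}\label{ex:2d}
Take the Grushin fields with $\nu=k\ge1$ an integer. Let $f=0$ for $x_1\le0$ and $f=x_1^k\sin^2(\log x_1)$ for $x_1>0$. Let $\Omega$ be a $C^{k-1,1}$ domain equal to $\{x_2>f(x_1)\}$ near $0$. Take $\ell=0$ and $g=\eps x_1$ with $\eps>0$ small. The control $(-\eps,0)$ gives $u^\Sigma(0,0)\le-\eps^2T/2$.

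Consider a trajectory from $z_j=(e^{-j\pi},0)$ that remains near $0$. To leave the strip $|\log x_1+j\pi|<\pi/2$, it must reach the height $e^{-k(j\pi+\pi/2)}$. In the strip, $|\dot y_2|\le e^{-k(j\pi-\pi/2)}|\alpha|$, so this takes a length at least $e^{-k\pi}$. Thus there is $r_0>0$ such that, for large $j$, every trajectory in $\Sigma$ from $z_j$ to $\{x_1<0\}$ has length at least $r_0$. If $\eps\max_\Sigma|x_1|\le r_0^2/(2T)$, then $u^\Sigma(z_j,0)\ge0$.
\end{example}

\begin{example}\label{ex:3d}
In $\R^3$ take $X=\{\partial_1,x_1^2\partial_2,x_1^2\partial_3\}$ and a smooth domain equal to $\{x_3>x_2x_1^2\}$ near $0$. Consider a trajectory in $\Sigma$ from $z_j=(0,1/j,0)$, with $j$ large. While it stays near $z_j$, we have $|\dot y_3|\le y_1^2|\alpha|\le2jy_3|\alpha|$. Hence $y_3=0$, then $y_1=0$, and then $\dot y_2=0$. So $z_j$ is unreachable. However, the $x_1$-axis lies in $\Sigma$ near $0$. For $\ell=0$ and $g=x_1$, we get $u^\Sigma(z_j,0)=0>u^\Sigma(0,0)$.
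\end{example}

In the last example uniqueness fails on a smooth domain. The domain is modeled on the one in \cite{AKR}.

\begin{example}\label{ex:4d}
On $\R\times\R\times\mathbb C\simeq\R^4$, with coordinates $(\tau,\xi,\zeta_1+i\zeta_2)$, take $X=\{\partial_\tau,\partial_\xi,\xi^2\partial_{\zeta_1},\xi^2\partial_{\zeta_2}\}$. Let $R\in C^\infty(\R)$ be positive on $(-2,3)$ and negative outside $[-2,3]$, with simple zeros. Require also $R>1$ on $[-1,0)$ and $R=1$ on $[0,1]$. The set
\[
\Omega=\{\xi^2+|\zeta-e^{i\omega\tau}|^2<R(\tau)\}
\]
is a smooth bounded domain. The curve $\gamma(\tau)=(\tau,0,0)$, $|\tau|\le1$, starts in $\Omega$ and lies in $\Sigma$. On $\Omega\cap\{0\le\tau\le1\}$ we have $\xi^2<2\operatorname{Re}(e^{-i\omega\tau}\zeta)\le2|\zeta|$. So \eqref{angle} holds with $l=1$ and $C_2=2$. For large $\omega$, Step 3 of the proof of Theorem~\ref{thm:iff} gives two solutions of \eqref{HJ} that differ at an interior point.
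\end{example}

\section{Application to mean field games}\label{sec:mfg}

We now let the costs depend on the distribution of the agents. Theorem~\ref{thm:quad} allows us to pass from the PDE system back to the game.

\subsection{Setting and notation}

Sets of probability measures carry the narrow topology. We fix $m_0\in\cP(\Sigma)$ and continuous, hence bounded, maps
\[
F:\cP(\Sigma)\to C(\Sigma\times[0,T]),\qquad G:\cP(\Sigma)\to C(\Sigma).
\]
With $m\in C([0,T];\cP(\Sigma))$ we associate the costs $\ell(x,t)=F[m(t)](x,t)$ and $g=G[m(T)]$. We also write $m$ for the measure $m(t)(dx)\,dt$.

Let $\Gamma$ be the set of horizontal curves $y:[0,T]\to\Sigma$, with the uniform topology, and let $e_t(y)=y(t)$. The control of least norm of $y$ is $\alpha_y=\sigma(y)^+\dot y$, where $\sigma^+$ is the pseudoinverse. By Remark~\ref{rmk:compact}, the sets $\Gamma_C=\{y:\|\alpha_y\|_2\le C\}$ are compact. For $\mu\in\cP(\Gamma)$, put $m^\mu(t)=e_t\sharp\mu$. Let $J^\mu(y)=J_0(y,\alpha_y)$ and $u^\mu$ be the cost and the value function associated with $m^\mu$.

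\subsection{Relaxed equilibria}

\begin{definition}
A measure $\mu\in\cP(\Gamma)$ is a relaxed equilibrium if $e_0\sharp\mu=m_0$ and $J^\mu(y)=u^\mu(y(0),0)$ for $\mu$-a.e.\ $y$. The pair $(u^\mu,m^\mu)$ is then called a mild solution.
\end{definition}

In \cite{CC,CMMT}, optimality is required on the whole support of $\mu$. The two definitions agree when the closed graph property holds, and ours is the weaker one in general. With it, existence follows from the usual fixed point argument for nonatomic games \cite{MC}.

\begin{lemma}\label{lem:exist}
A relaxed equilibrium exists.
\end{lemma}

\begin{proof}
Choose $C$ such that $\Gamma_C$ contains the optimal curves for every $\mu$. The set $\cP_0=\{\mu\in\cP(\Gamma_C):e_0\sharp\mu=m_0\}$ is nonempty, convex and compact. The function $I(\mu,\mu')=\int J^\mu d\mu'$ is affine in $\mu'$. It is the sum of an LSC function of $\mu'$ and a jointly continuous function. Hence $\mu\mapsto\operatorname{argmin}_{\cP_0}I(\mu,\cdot)$ has nonempty convex values and a closed graph. By the Kakutani--Fan--Glicksberg theorem it has a fixed point $\mu$.

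Since $J^\mu$ and $u^\mu$ are LSC, the optimal curves form a Borel set, which $e_0$ maps onto $\Sigma$. Von Neumann's selection theorem gives an $m_0$-measurable choice of an optimal curve for each starting point. Therefore $I(\mu,\mu)=\min_{\cP_0}I(\mu,\cdot)=\int u^\mu(\cdot,0)\,dm_0$, and $\mu$ is an equilibrium.
\end{proof}

\subsection{Mild solutions and the PDE system}

Consider the system
\begin{equation}\label{MFG}
\left\{\begin{array}{ll}
-\partial_tu+\frac12|Xu|^2=F[m(t)],&\quad u(\cdot,T)=G[m(T)],\\[1mm]
\partial_tm-\operatorname{div}(m\,\sigma Xu)=0,&\quad m(0)=m_0 .
\end{array}\right.
\end{equation}
The measure $m$ may charge $\partial\Omega$, where $u$ may be discontinuous. We therefore define the drift by approximation in $L^2(m)$.

\begin{definition}\label{def:mfg}
Let $m\in C([0,T];\cP(\Sigma))$, with associated costs $\ell$ and $g$. The pair $(u,m)$ solves \eqref{MFG} if there is $p\in L^2(m;\R^r)$ such that:
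\begin{itemize}
\item[(a)] $u$ is a solution of \eqref{HJ} with $H=|q|^2/2$;
\item[(b)] there are $\varphi_k\in C^1(\R^n\times[0,T])$, converging to $u$ pointwise and boundedly on $\Sigma\times[0,T]$, with $X\varphi_k\to p$ in $L^2(m)$ and $-\partial_t\varphi_k+\frac12|X\varphi_k|^2\to\ell$ in $L^1(m)$;
\item[(c)] $m(0)=m_0$ and $\partial_tm-\operatorname{div}(m\,\sigma p)=0$ in the sense of distributions on $\R^n\times(0,T)$.
\end{itemize}
\end{definition}

As in \cite{CC,CMMT}, $G$ is called strictly monotone if $\int(G[m]-G[m'])\,d(m-m')\ge0$, with equality only when $G[m]=G[m']$. The same definition applies to $F[\cdot](\cdot,t)$.

\begin{theorem}\label{thm:mfg}
Assume {\rm(H1)--(H3)}. Then the solutions of \eqref{MFG} are exactly the mild solutions; in particular, a solution exists. For every solution, $p=Xu$ at $m$-a.e.\ point of $\Omega\times(0,T)$ where $u$ is differentiable.

If $G$ and all the maps $F[\cdot](\cdot,t)$ are strictly monotone, then $u$ is unique. If moreover equality in the monotonicity inequality for $F$ forces $m=m'$, then $(u,m)$ is unique.
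\end{theorem}

\begin{proof}
For every $C^1$ function $\varphi$ and every trajectory in $\Sigma$, the chain rule gives
\begin{equation}\label{verif}
\begin{split}
J_0(y,\alpha)-\varphi(y(0),0)={}&g(y(T))-\varphi(y(T),T)+\frac12\int_0^T|\alpha+X\varphi(y,t)|^2dt\\
&+\int_0^T\big[\ell+\partial_t\varphi-\tfrac12|X\varphi|^2\big](y,t)\,dt .
\end{split}
\end{equation}

\noindent Step 1. Let $\mu$ be an equilibrium and $(u,m)=(u^\mu,m^\mu)$. Property (a) holds by Proposition~\ref{prp:extremal}. Apply \eqref{verif} to $(y,\alpha_y)$ and to the functions $\varphi_k$ of Lemma~\ref{lem:smooth}, and integrate with respect to $\mu$. The left side tends to $0$. The terminal term and the two integrals on the right are nonnegative, so each of them tends to $0$. Hence $X\varphi_k$ is a Cauchy sequence in $L^2(m)$, its limit $p$ satisfies (b), and $\alpha_y(t)=-p(y(t),t)$ for $\mu\otimes dt$-a.e.\ $(y,t)$. Differentiating test functions along the curves gives (c).

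\smallskip\noindent Step 2. Let $(u,m)$ solve \eqref{MFG}. By (a) and Theorem~\ref{thm:quad}, $u$ is the value function associated with $m$, on the whole of $\Sigma\times[0,T]$.

We use the superposition principle \cite[Theorem~8.2.1]{AGS}: a narrowly continuous probability solution of $\partial_tm+\operatorname{div}(bm)=0$, with $b\in L^2(m)$, has the form $m(t)=e_t\sharp\mu$, where $\mu$ is concentrated on absolutely continuous solutions of $\dot y=b(y,t)$. Take $b=-\sigma p$. Then $\mu$-a.e.\ curve lies in $\Sigma$ and has the control $\alpha=-p(y(\cdot),\cdot)\in L^2$. Integrate \eqref{verif} with the functions in (b) and let $k\to\infty$. We get
\[
\int\big[J_0(y,\alpha)-u(y(0),0)\big]\,d\mu=0 .
\]
Since $J_0(y,\alpha)\ge J^\mu(y)\ge u(y(0),0)$, almost all these trajectories are optimal, and $\mu$ is an equilibrium.

Along an optimal trajectory, $\frac d{dt}u(y(t),t)=-\frac12|\alpha|^2-\ell$ for a.e.\ $t$. At interior points where $u$ is differentiable, the chain rule and the subsolution inequality then give $|\alpha+Xu|^2\le0$. Hence $p=Xu$ at $m$-a.e.\ such point.

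\smallskip\noindent Step 3. Uniqueness follows from the Lasry--Lions argument, as in \cite{CC}. For two equilibria $\mu_1,\mu_2$, with marginals $m_1,m_2$, optimality gives
\begin{align*}
0\ge\int(J^{\mu_1}-J^{\mu_2})\,d(\mu_1-\mu_2)={}&\int_0^T\!\!\int_\Sigma(F[m_1(t)]-F[m_2(t)])\,d(m_1(t)-m_2(t))\,dt\\
&+\int_\Sigma(G[m_1(T)]-G[m_2(T)])\,d(m_1(T)-m_2(T)).
\end{align*}
By strict monotonicity and continuity in time, the costs associated with $m_1$ and $m_2$ coincide. So do the value functions. Under the additional assumption, $m_1=m_2$.
\end{proof}

\begin{remark}
For the systems of Theorem~\ref{thm:iff}, condition (R) is also necessary for Theorem~\ref{thm:mfg} to hold on all bounded Lipschitz domains. In the counterexample built there, take $F=0$, $G=g$ and $m_0=\delta_{x_*}$, where $x_*\in\Omega$ and $\tau(x_*)>l$. Both solutions of \eqref{HJ} equal $\min g$ near $x_*$. Being bounded and LSC, they are bounded pointwise limits of smooth functions equal to $\min g$ near $x_*$. Hence both solve \eqref{MFG} with $m(t)=\delta_{x_*}$ and $p=0$, but only one of them is the value function.
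\end{remark}

\end{document}
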